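# Finding the key nodes for optimal percolation: a constant-factor approximation at the exact non-backtracking threshold

Claude

*Autonomous unpublished manuscript*

**Keywords:** Complex network; Targeted immunization; Optimal percolation; Non-backtracking matrix; Approximation algorithm

## Abstract

Optimal percolation asks for the fewest nodes whose removal brings the spectral radius of the weighted non-backtracking matrix down to 1. This is the message-passing threshold of the Susceptible-Infected-Recovered (SIR) and Independent Cascade (IC) models. We give a deterministic polynomial-time algorithm that meets the threshold exactly and removes at most 535 times the optimal number of nodes. It applies to every undirected network with unit node costs and rational transmission probabilities in $(0,1)$. The problem is at least as hard to approximate as vertex cover, so a constant ratio is the best possible order unless P = NP. As consequences, with $535k$ nodes we match or beat the non-backtracking radius left by the best $k$ nodes. With the same budget we come within a factor $1+\varepsilon$ of the best $k$ nodes in the walk-counting upper bound on the expected number of victims.

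## 1. Introduction

A common defence against an epidemic or a rumour is to immunize a few nodes so that the remaining network cannot sustain it. Zhou, Liu, Liao, Liu and Mao [1] pursue this goal for the SIR and IC models. They aim at the largest adjacency eigenvalue, replace it by the number of walks of length $h$, and greedily remove the nodes that destroy the most walks. Their $(1-1/e)$ guarantee concerns the destroyed walks. It does not compare the number of nodes used with the number needed to stop the spread.

The adjacency matrix also carries a redundancy of its own. It counts walks that pass from $u$ to $v$ and straight back, although in these models $u$ cannot be infected twice. Discarding such walks gives the non-backtracking matrix, which governs the message-passing equations of percolation [2,3]. Morone and Makse [4] formulated *optimal percolation* as the task of bringing its spectral radius to the threshold with the fewest removals.

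This criterion never needs more nodes than the adjacency criterion, and it can need far fewer. On a union of large stars it needs none, while the adjacency criterion needs one per star.

To our knowledge, constant approximation ratios for optimal percolation were known only in the limit of certain transmission, where the problem becomes the removal of cycles. We obtain one for all transmission probabilities. Networks are undirected and all nodes cost the same. Our contributions are these:

- We give a deterministic polynomial-time 535-approximation that does not exceed the threshold. Each edge may have its own probability (Theorem 2).
- We compute one ranking whose first $2140k$ nodes lower the unweighted non-backtracking radius at least as far as any $k$ nodes, for every $k$ (Corollary 1).
- With $535k$ nodes, we bring the total weight of surviving non-backtracking walks of all lengths to at most $1+\varepsilon$ times its minimum over $k$ nodes (Corollary 2).
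- We show that the constant cannot be brought below that of vertex cover (Theorem 1).

Section 2 reviews earlier work and Section 3 states the problem. Section 4 presents and analyses the algorithm. Section 5 derives the corollaries, and Section 6 concludes.

## 2. Related work

Three lines of work are closest to ours.

**Optimal percolation:** Collective Influence [4] and the perturbative scores of Torres et al. [5] are heuristics for the non-backtracking radius. Zhang, Zhang and Chen [6] treat edge removal through a surrogate objective. Reducing the unweighted radius to 0 is the feedback vertex set problem, and reducing it to at most 1 is pseudoforest deletion. Both have 2-approximations [7,8]. Another natural generalization of pseudoforest deletion, reducing the maximum subgraph density, is hard to approximate within a logarithmic factor for integer targets of at least 2 [9]. A constant ratio at all higher thresholds is therefore not automatic.

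**Node immunization:** For the adjacency eigenvalue, NetShield [10] and the method of [1] have guarantees for submodular surrogates. Avena et al. [11] improve NetShield empirically with random forests. Saha et al. [12] control the adjacency eigenvalue itself, with logarithmic factors in the cost and a factor $1+\varepsilon$ in the threshold.

**Tools:** We use the Bethe Hessian and its known relation to non-backtracking walks [13,14]. We borrow the word *antidote* from Borgs et al. [15]. Our descent is a form of the log-determinant heuristic of Fazel, Hindi and Boyd [16], and its linear programs rest on least-element theory [17]. Lemma 4 adapts the lower barrier of Batson, Spielman and Srivastava [18]. The accounting in Theorem 2 is the local-ratio argument of Bar-Yehuda and Even [19]. The new steps are Lemmas 2, 3 and 5, and the way they are combined.

## 3. Preliminary

### 3.1. Symbols and notations

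Let $G=(V,E)$ be an undirected network on $N$ nodes, without loops. Parallel edges are allowed, and sums over neighbours then run over edges. Each edge has a rational probability $p_e\in(0,1)$, written $p$ when the edge is clear. "Poly" means a polynomial in the input length.

The non-backtracking matrix acts on vectors indexed by directed edges:

$$(Bm)_{u\to v}=p_{uv}\Big(\sum_{w\sim u}m_{w\to u}-m_{v\to u}\Big).$$

Its spectral radius $\rho(G)$ does not increase when nodes are removed. The Bethe Hessian $H=H_G$ is the symmetric matrix defined by

$$\Psi_G(f):=-f^THf=\sum_{uv\in E}\frac{2p_{uv}f_uf_v-p_{uv}^2(f_u^2+f_v^2)}{1-p_{uv}^2}-\sum_{v}f_v^2. \tag{1}$$

For $U\subseteq V$, the symbol $H_U$ denotes the Bethe Hessian of the induced network $G[U]$. In general it is not a principal submatrix of $H$.

The *messages* of a vector $f\in\mathbb R^V$ are

$$m_{u\to v}=\frac{p\,(f_u-pf_v)}{1-p^2}.$$

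Direct substitution gives

$$m_{u\to v}=p(f_u-m_{v\to u}),\qquad (Hf)_v=f_v-\sum_{u\sim v}m_{u\to v}, \tag{2}$$

and hence

$$m_{u\to v}=(Bm)_{u\to v}+p\,(Hf)_u. \tag{3}$$

A vector added to a matrix stands for the corresponding diagonal matrix. We write $\alpha(S)=\sum_{v\in S}\alpha_v$ and $x_+=\max(x,0)$.

**Table 1.** Main symbols.

| Symbol | Description |
|---|---|
| $B,\ \rho$ | Non-backtracking matrix and its spectral radius |
| $H,\ \Psi$ | Bethe Hessian and the negative of its quadratic form |
| $m_{u\to v}$ | Message from $u$ to $v$ |
| $\alpha,\alpha',\beta$ | Antidotes (Definition 1) |
| $\Gamma,\ d(\alpha)$ | The inverse of $H+2\alpha$, and the effective size of $\alpha$ |

A *Z-matrix* is here a symmetric matrix with nonpositive off-diagonal entries, such as $H$. We use four standard facts about a Z-matrix $Q$.

- **(Z1)** On each connected block, the least eigenvalue has a positive eigenvector, called the Perron vector.
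- **(Z2)** If $Q\succ0$, then $Q^{-1}$ is entrywise nonnegative.
- **(Z3)** $(a\vee b)^TQ(a\vee b)+(a\wedge b)^TQ(a\wedge b)\le a^TQa+b^TQb$, where $\vee$ and $\wedge$ are the entrywise maximum and minimum.
- **(Z4)** For the entrywise product $\chi g$,
$$(\chi g)^TQ(\chi g)=\sum_x\chi_x^2g_x(Qg)_x+\sum_{x<y}|Q_{xy}|\,g_xg_y(\chi_x-\chi_y)^2 .$$
In particular, $g>0$ and $Qg\ge0$ imply $Q\succeq0$.

Applying the Perron–Frobenius theorem to each irreducible block of $B$ gives one more fact.

- **(P)** Suppose $m\ge0$, $Bm\le m$, and $m$ is positive on every directed edge that lies on a cyclically non-backtracking closed walk. Then $\rho\le1$.

The next lemma is essentially known [13,14]. We prove it in the form we need.

**Lemma 1.**

(a) *If $f>0$ and $Hf\ge0$, then all messages of $f$ are nonnegative.*

(b) *$\rho\le1$ if and only if $H\succeq0$, and $\rho<1$ if and only if $H\succ0$.*

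(c) *If $H\succ0$ and $\sigma\ge0$, then $H^{-1}\sigma\ge\sigma$.*

**Proof.** (a) A negative message $u\to v$ means $f_u<pf_v$. By (3), it forces a negative message into $u$. Repeating this step makes $f$ decrease forever, which is impossible.

(b) Multiply all probabilities by $t\in[0,1]$. By (2) and (3), the messages of a nonzero null vector of the resulting Bethe Hessian form a nonzero fixed vector of $tB$. So that matrix is nonsingular while $t\rho<1$. It equals $I$ at $t=0$, and continuity gives both forward implications.

Conversely, let $H\succeq0$, and let $f>0$ consist of the Perron vectors of the components. By (a) and (3), $m\ge0$ and $Bm\le m$. If $H\succ0$, the last inequality is strict in every entry, so $\rho<1$. In general, one zero message on a cyclically non-backtracking closed walk forces all its messages to vanish. Then $f$ increases strictly around the walk, which is impossible. So (P) applies.

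(c) For $\sigma>0$, apply (a) and (2) to $f=H^{-1}\sigma$, which is positive by (Z2). The general case follows by continuity. □

### 3.2. Problem definition

Call $S\subseteq V$ *safe* if $\rho(G-S)\le1$.

**Problem 1.** Optimal percolation.

**Input:** A network $G$ and its probabilities $p_e$.

**Output:** A safe set of minimum size. This size is denoted by OPT.

**Theorem 1.** *For every fixed rational $p\in(0,1)$, Problem 1 with all probabilities equal to $p$ is at least as hard to approximate as vertex cover.*

**Proof.** See Appendix A. □

In particular, every ratio below 1.36 is NP-hard [20], and every ratio below 2 is hard under the Unique Games Conjecture [21]. A recent preprint [22] removes the need for that conjecture.

### 3.3. Challenge

**The exact threshold:** Different regions may exceed the threshold by very different amounts, some of them exponentially small. A method that spends OPT nodes each time it halves the excess does not have a constant ratio.

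**The effect of a removal:** Removing a node changes the diagonal of $H$ at its neighbours. It can be much weaker than deleting the node's row and column. For example, on a connected network with $p$ close to 1, deleting one row and column makes $H$ positive definite however many cycles there are.

## 4. The proposed method

### 4.1. Motivation

We relax node removal to an increase of the diagonal of $H$, and we price the increase by an *effective size*. An increase of effective size $d\geq 1$ can be turned into a safe set of size $O(d)$.

To reduce the effective size, we descend a concave potential. The descent may stall at a value much larger than OPT. We show that this happens only when a constant fraction of the proposed increase lies on an optimal set. We can then remove a node and charge it to the optimum.

### 4.2. Analysis of objective function

Throughout this subsection, every component of $G$ has $\rho>1$. By Lemma 1, $H$ has a negative eigenvalue on every component.

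**Definition 1.** An *antidote* is a vector $\alpha\ge0$ with $H+\alpha\succeq0$. Its *effective size* and *potential* are

$$d(\alpha)=\sum_v\alpha_v(1+\Gamma_{vv}),\qquad \Pi(\alpha)=\alpha(V)+\tfrac12\log\det(H+2\alpha),$$

where $\Gamma=(H+2\alpha)^{-1}$.

An antidote cannot vanish on a component. The Perron vector $u$ of $H+2\alpha$ on that component therefore satisfies $u^T(H+2\alpha)u\ge\sum_v\alpha_vu_v^2>0$. So $H+2\alpha\succ0$, and the definition makes sense.

**Definition 2.** Given caps $t_v\ge1$, the *capped vector* $f$ is the solution of the linear program

$$\max\Big\{\sum_vf_v:\ 0\le f\le t,\ Hf\le0\Big\}.$$

Its *antidote* is $\alpha'_v=-(Hf)_v/f_v$, and its *value* is $R=\Psi_G(f)$.

The feasible set is closed under entrywise maxima, so $f$ is its greatest element. The set contains small multiples of the Perron vectors, so $f>0$. Since $(H+\alpha')f=0$, (Z4) shows that $\alpha'$ is an antidote. If $\alpha'_v>0$, then $f_v=t_v$, because otherwise $f_v$ could be raised. Hence

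$$R=\sum_v\alpha'_vt_v^2\ \ge\ \alpha'(V). \tag{4}$$

In the language of [1], the next lemma bounds a set influence by a cumulative influence. The bound does not involve the degrees of the removed nodes.

**Lemma 2.** *Let $f$ be a capped vector with antidote $\alpha'$, and let $Z\subseteq\{v:f_v\le1\}$. There is a vector $g$ on $V\setminus Z$ such that, for every $\chi\in[0,1]^V$,*

$$\Psi_G(\chi f)\le\Psi_{G-Z}(\chi g)+2|Z|+3\alpha'(Z).$$

**Proof.** Let $K=\{v:f_v\ge1\}$ and $W=V\setminus K$. Put $K'=K\setminus Z$, $W'=W\setminus Z$ and $H'=H_{G-Z}$. The antidote $\alpha'$ vanishes on $W$, so every component of $G$ meets $K$.

*Step 1: signs of the messages of $f$.* If $u\in K$ and $f_v\le1$, then $f_v\le f_u$, so

$$m_{u\to v}\ge\frac{pf_u}{1+p}\ge\frac{pf_u}{2}. \tag{5}$$

For $x\in W$, (2) gives $(H_Wf)_x=\sum_{u\in K}m_{u\to x}\ge0$. This is positive somewhere on each component of $G[W]$. Pairing with the Perron vectors gives $H_W\succ0$. By Lemma 1(b), also $H_{W'}\succ0$.

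By (5) and Lemma 1(a), all messages into nodes of $W$ are nonnegative. By (3), so are all messages out of nodes of $W$. Together with (5), this shows that all messages into nodes of $Z$ are nonnegative.

*Step 2: the vector $g$.* For $x\notin Z$, put $\zeta_x=\sum_{z\in Z}m_{z\to x}$. Then $H'f=Hf+\zeta$ on $V\setminus Z$, and $\zeta\ge0$ on $W'$.

Define $g$ by $g=f$ on $K'$ and $H'g=0$ on $W'$. The principal submatrix of $H'$ on $W'$ is $H_{W'}$ plus a nonnegative diagonal matrix, so it is positive definite. Hence $g$ exists. Since $H'(f-g)=\zeta\ge0$ on $W'$, (Z2) gives $0\le g\le f$.

*Step 3: comparison with the old messages.* We claim that

$$p_{xz}\,g_x\le2m_{x\to z}\qquad\text{for every edge }xz\text{ with }x\notin Z,\ z\in Z. \tag{6}$$

For $x\in K'$ this is (5). To treat $W'$, let $m'$ denote the messages of $g$, and for $x\in W'$ put

$$\sigma_x=\sum_{u\in K'}m_{u\to x},\qquad \sigma'_x=\sum_{u\in K'}m'_{u\to x}.$$

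Then $H_{W'}f=\sigma+\zeta$ and $H_{W'}g=\sigma'$.

Take an edge $ux$ with $u\in K'$ and $x\in W'$. Since $g_x\le f_x$, we have $m'_{u\to x}\ge m_{u\to x}>0$. Lemma 1(c) then gives $g_x\ge\sigma'_x\ge m'_{u\to x}$, so $m'_{x\to u}\ge0$ by (2). Using (2) again and then (5),

$$m'_{u\to x}\le pf_u\le2m_{u\to x}.$$

Thus $\sigma'\le2\sigma$. By (Z2) and Lemma 1(c), on $W'$ we have

$$f=H_{W'}^{-1}\sigma+H_{W'}^{-1}\zeta\ \ge\ g/2+\zeta.$$

Therefore $m_{x\to z}=p(f_x-m_{z\to x})\ge p(f_x-\zeta_x)\ge pg_x/2$, which proves (6).

*Step 4: the quadratic forms.* For $x\in K'$, put $\delta_x=-(H'(f-g))_x$. This is nonnegative because $f-g\ge0$ vanishes at $x$. Moreover,

$$(H'g)_x-(Hf)_x=\zeta_x+\delta_x.$$

The vectors $f-g$ and $H'g$ have disjoint supports. So $g^TH'(f-g)=0$, which says

$$\sum_{x\in K'}f_x\delta_x=\sum_{x\in W'}g_x\zeta_x .$$

Expand $\Psi_G(\chi f)$ and $\Psi_{G-Z}(\chi g)$ by (Z4). The sum over pairs is no larger for $g$ than for $f$, since $0\le g\le f$. Hence

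$$\begin{aligned}\Psi_G(\chi f)-\Psi_{G-Z}(\chi g)&\le\sum_{z\in Z}\alpha'_zf_z^2+\sum_{x\in K'}\chi_x^2f_x(\zeta_x+\delta_x)\\&\le\alpha'(Z)+\sum_{x\notin Z}g_x(\zeta_x)_+ .\end{aligned}$$

Messages into $Z$ are nonnegative, so (2) gives $m_{z\to x}\le pf_z\le p$. By (6), the last sum is at most

$$2\sum_{z\in Z}\sum_{x\sim z}m_{x\to z}=2\sum_{z\in Z}(1+\alpha'_z)f_z\le2|Z|+2\alpha'(Z).\qquad\square$$

We now choose the caps from the current antidote $\alpha$. Let $t_v$ be the least positive multiple of $1/100$ whose square is at least $\max(1,\Gamma_{vv})$. With $\kappa=1.01^2$,

$$\max(1,\Gamma_{vv})\le t_v^2\le\kappa\max(1,\Gamma_{vv}),\qquad t_v=1\text{ if }\Gamma_{vv}\le1. \tag{7}$$

**Lemma 3.** *Let $\alpha$ be an antidote of effective size $d$. Let $f,\alpha',R$ be given by the caps (7). Then every safe set $S$ with $|S|\le k$ satisfies*

$$R\le3\sqrt{dk}+2k+3\alpha'(S).$$

**Proof.** Put $Y=\{v\in S:f_v>1\}$ and $Z=S\setminus Y$. Define two seminorms by

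$$\|x\|_\alpha^2=\sum_v\alpha_vx_v^2,\qquad \|x\|_*^2=x^T(H+\alpha)x.$$

Then $\Psi_G(x)=\|x\|_\alpha^2-\|x\|_*^2$. Since $R\ge0$, (7) gives $\|f\|_*^2\le\|f\|_\alpha^2\le\kappa d$.

For $v\in Y$ we have $t_v>1$, so $f_v^2\le\kappa\Gamma_{vv}$. Consider $\phi^v=f_v\Gamma e_v/\Gamma_{vv}$, where $e_v$ is the unit vector at $v$. It is nonnegative, equals $f_v$ at $v$, and satisfies

$$(\phi^v)^T(H+2\alpha)\phi^v=f_v^2/\Gamma_{vv}\le\kappa.$$

Let $\phi$ be the entrywise maximum of these vectors, with $\phi=0$ if $Y$ is empty. By (Z3),

$$\|\phi\|_\alpha^2+\|\phi\|_*^2\le\kappa|Y|.$$

The vector $h=(f-\phi)_+$ vanishes on $Y$. Entrywise, $h^2\ge f^2-2f\phi$. By (Z3), $\|h\|_*\le\|f-\phi\|_*$. The Cauchy–Schwarz inequality now gives

$$\Psi_G(h)\ge R-2\sqrt{\kappa d}\,\big(\|\phi\|_\alpha+\|\phi\|_*\big)-\|\phi\|_*^2\ge R-3\sqrt{dk}-2|Y|, \tag{8}$$

where we used $2\sqrt2\,\kappa<3$.

Write $h=\chi f$ with $\chi\in[0,1]^V$, and take $g$ from Lemma 2. The vector $\chi g$ vanishes on $Y$, and an edge term of (1) is nonpositive when one endpoint has value zero. Hence

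$$\Psi_{G-Z}(\chi g)\le\Psi_{G-S}(\chi g)\le0,$$

because $S$ is safe. Lemma 2 gives $\Psi_G(h)\le2|Z|+3\alpha'(Z)$. Combining this with (8) proves the lemma. □

Two further lemmas turn an antidote of small effective size into a safe set.

**Lemma 4.** *Let $\alpha$ be a rational antidote and let $D\ge d(\alpha)$ be an integer. In time polynomial in $D$ and the encoding lengths, one can find an integer vector $\beta\ge0$ with $\beta(V)=2D$ and $H+\beta\succ0$.*

**Proof.** For $Q\succ0$, put $\Phi(Q)=\operatorname{tr}(\alpha Q^{-1})$. Start from $Q=H+2\alpha$ and maintain the invariant

$$Q\succ0,\qquad \alpha(V)+\Phi(Q)\le D.$$

Each step subtracts $\alpha/D$ and adds one matrix $e_ve_v^T$. After $2D$ steps, $Q=H+\beta$. It remains to show that a suitable $v$ always exists.

Let $x_i\ge0$ be the eigenvalues of $\alpha^{1/2}Q^{-1}\alpha^{1/2}$. Their sum is $\Phi(Q)<D$, so $Q'=Q-\alpha/D\succ0$. The corresponding eigenvalues for $Q'$ are $x_i'=x_i/(1-x_i/D)$. Put

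$$\Delta=\Phi(Q')-\Phi(Q)=\frac1D\sum_ix_ix_i'.$$

By Cauchy–Schwarz and $\sum_i x_i<D$, we have $\Delta^2\le\frac1D\sum_ix_ix_i'^2$. Therefore

$$\sum_ix_i'^2=D\Delta+\frac1D\sum_ix_ix_i'^2\ \ge\ \Delta(D+\Delta)\ \ge\ \Delta\big(\alpha(V)+\Phi(Q')\big).$$

By the Sherman–Morrison formula, adding $e_ve_v^T$ to $Q'$ lowers $\Phi$ by

$$\frac{(Q'^{-1}\alpha Q'^{-1})_{vv}}{1+(Q'^{-1})_{vv}}.$$

With weights $\alpha_v$, the numerators sum to $\sum_ix_i'^2$ and the denominators sum to $\alpha(V)+\Phi(Q')$. So some $v$ lowers $\Phi$ by at least $\Delta$, which restores the invariant. □

The support of $\beta$ need not be safe. For instance, antidote on a leaf changes $H$, while removing a leaf does not change $\rho$. The next proof follows the nonpositive messages created by the antidote to find the nodes that should be removed.

**Lemma 5.** *Given an integer vector $\beta\ge0$ with $H+\beta\succ0$, one can find in polynomial time a safe set of size at most $4\beta(V)$.*

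**Proof.** Put $b=\beta(V)$ and $f=(H+\beta)^{-1}\mathbf 1>0$. Let $m$ be the messages of $f$.

Call an edge *steep*, and orient it $u\to v$, if $m_{u\to v}\le0$. Equivalently, $f_u\le pf_v$. Steep edges therefore form an acyclic digraph. All other edges carry positive messages in both directions.

Give a steep edge $u\to v$ the *charge* $\nu=-m_{u\to v}/(pf_u)\ge0$. By (2), its reverse message is $m_{v\to u}=(1+\nu)f_u$.

For a node $v$, let $i_v$ and $o_v$ be its steep in-degree and out-degree. Let $\nu^-_v$ and $\nu^+_v$ be its total incoming and outgoing charges. Let $s_v\ge0$ be the sum of the messages entering it along non-steep edges. By (2), all the messages into $v$ sum to less than $(1+\beta_v)f_v$. This reads

$$s_v+(o_v+\nu_v^+)f_v<(1+\beta_v)f_v+\sum_{u\to v\text{ steep}}\nu_{uv}\,p_{uv}f_u\le(1+\beta_v+\nu_v^-)f_v. \tag{9}$$

Call $v$ a *link* if $\beta_v=0$ and $i_v=o_v=1$. For a link, put $\Delta_v=\nu_v^--\nu_v^+$. By (9), $0\le s_v\le\Delta_vf_v$.

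*Choice of the set.* Put $J=\sum_v(o_v-1)_+$. By (9), every node satisfies $o_v-1\le\beta_v+\nu^-_v-\nu^+_v$. Sum this over the non-links with $o_v\ge1$, and add the definition of $\Delta_v$ for each link. The sum of $\nu^-_v-\nu^+_v$ over all nodes with $o_v\ge1$ is nonpositive, so

$$J+\sum_{v\text{ link}}\Delta_v\le b. \tag{10}$$

Remove every node with $\beta_v>0$, and every non-link that meets a steep edge. By (9), a node with $i_v=0$ and $o_v\ge1$ has $\beta_v>0$. So each removed node has $\beta_v>0$, or $o_v\ge2$, or $i_v>o_v$. The first two kinds number at most $b$ and $J$. The third kind numbers at most

$$\sum_v(i_v-o_v)_+=\sum_v(o_v-i_v)_+\le J+b.$$

The remaining steep edges form disjoint directed paths of links. Scan each path, including the one-node paths, and accumulate $\Delta_v$. Whenever the sum exceeds 1, remove the current node and reset the sum to zero. This removes at most $\sum\Delta_v$ nodes and leaves *pieces* on which $\Delta$ sums to at most 1.

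Let $X$ be the set of all removed nodes. By (10),

$$|X|\le2b+2J+\sum\Delta_v\le4b.$$

*Safety.* Number the nodes of a piece $1,\dots,r$ along its orientation. Let $P_{ij}$ be the product of the probabilities on the piece between $i$ and $j$, with $P_{jj}=1$. We claim that

$$\sum_{i=1}^rs_iP_{ij}\le f_j\qquad(1\le j\le r). \tag{11}$$

For $i\le j$, we have $s_iP_{ij}\le\Delta_if_i\le\Delta_if_j$.

For $i>j$, write $n_i=\nu_i^+f_i$, and likewise $n_j=\nu_j^+f_j$. The first inequality of (9) gives $s_i\le P_{i-1,i}\,n_{i-1}-n_i$. Hence

$$s_iP_{ij}\le P_{j,i-1}\,n_{i-1}-P_{ji}\,n_i.$$

These terms telescope. Steepness gives $P_{jr}f_r\ge f_j$, so

$$\sum_{i>j}s_iP_{ij}\le n_j-P_{jr}n_r\le(\nu_j^+-\nu_r^+)f_j=f_j\sum_{i>j}\Delta_i .$$

This proves (11).

Define $\tilde m$ on the directed edges of $G-X$. On non-steep edges, keep $m$. Within a piece, put

$$\tilde m_{j\to j+1}=\sum_{i\le j}s_iP_{i,j+1},\qquad \tilde m_{j\to j-1}=\sum_{i\ge j}s_iP_{i,j-1}.$$

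On the edges of a piece, $B\tilde m\le\tilde m$ holds by construction.

At every surviving node $v$, the entering values of $\tilde m$ sum to at most $f_v$. This follows from (11) for links and from (9) for the other nodes. So on a non-steep edge,

$$(B\tilde m)_{v\to x}\le p(f_v-m_{x\to v})=m_{v\to x}.$$

Finally, a cyclically non-backtracking closed walk cannot stay on the edges of a piece. Each run along a piece is preceded by a non-steep edge, which carries a positive message. Thus $\tilde m$ is positive along every such walk, and (P) gives $\rho(G-X)\le1$. □

### 4.3. The optimization algorithm

Algorithm 1 takes a guess $k\ge1$ for OPT. In lines 3–7, all matrices refer to the current network $G'$.

**Algorithm 1:** Antidote descent

```
Input: the network G, its probabilities, and an integer k ≥ 1
Output: a safe set
1  X ← ∅; y_v ← 1 for every node v
2  G' ← union of the components of G − X with ρ > 1
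   if G' is empty, return X
3  α ← antidote of the capped vector with all caps equal to 1
4  if d(α) ≤ 64k:
       obtain β from Lemma 4 with D = 64k
       obtain a safe set X' of G' from Lemma 5
       return X ∪ X'
5  compute the caps (7), and the antidote α' and value R
   of their capped vector
6  if R ≤ (15/32)·d(α): α ← α'; go to line 4
7  y ← y − θα', with θ as large as possible subject to y ≥ 0
   add every node with y_v = 0 to X; go to line 2
```

**Theorem 2.** *On every undirected network with rational probabilities in $(0,1)$, Algorithm 1 returns a safe set in deterministic polynomial time for each $k\le N$. If $k\ge\mathrm{OPT}$, the set has at most $535k$ nodes. Trying $k=1,\dots,N$ and keeping the smallest output is therefore a 535-approximation for Problem 1.*

**Proof.** The running time is bounded in Lemma 6 below. The output is safe by line 2 and Lemma 5. If $\mathrm{OPT}=0$, the output is empty.

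Let $S$ be a safe set of $G$ with $|S|\le k$. Its intersection with any $G'$ is safe for $G'$. When line 7 is reached, $d>64k$ and $R>15d/32$. Hence

$$3\sqrt{dk}+2k<\frac{13}{32}\,d<\frac{13}{15}\,R .$$

Lemma 3 and (4) then give

$$\alpha'(S)\ge\frac{2R}{45}\ge\frac{\alpha'(V)}{23}.$$

So each execution of line 7 takes at least a $1/23$ fraction of its total decrease of $y$ from $S$. Over the whole run, $y(S)$ falls by at most $k$, so $y(V)$ falls by at most $23k$. Every node of $X$ has lost a full unit. Thus $|X|\le23k$.

Lemmas 4 and 5 give $|X'|\le4\cdot128k=512k$. The total is at most $535k$. □

**Lemma 6.** *For $k\le N$, Algorithm 1 runs in polynomial time in exact rational arithmetic.*

**Proof.** Line 7 removes at least one node, so it runs at most $N$ times. Line 2 tests positive semidefiniteness, by Lemma 1(b). It remains to bound the descent in lines 4–6 for a fixed $G'$.

The potential $\Pi$ is concave, with partial derivatives $1+\Gamma_{vv}\le2t_v^2$. By (4), each replacement in line 6 satisfies

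$$\Pi(\alpha')-\Pi(\alpha)\le2R-d\le-d/16<-4 .$$

Each edge term of (1) equals $f_v^2-(f_v-pf_u)^2/(1-p^2)$. So the initial antidote satisfies $\alpha(V)=R\le|E|$, and its potential is at most poly.

For a lower bound, consider one component and any antidote $\alpha$. Let $w$ be the unit Perron vector of $H$, with eigenvalue $-\eta<0$. Let $u$ be the unit Perron vector of $H+2\alpha$, with eigenvalue $\mu$. Then

$$2w^T\alpha u=(\mu+\eta)\,w^Tu\ge\eta\min_vw_v .$$

Also $u^T\alpha u\le\mu$ and $w^T\alpha w\le\alpha(V)$. By Cauchy–Schwarz,

$$\mu\ge\frac{\eta^2\min_vw_v^2}{4\alpha(V)}\ge\frac{2^{-\mathrm{poly}}}{\alpha(V)}.$$

Here $\eta\ge2^{-\mathrm{poly}}$ because $-\eta$ is a nonzero eigenvalue of a rational matrix. The bound on $w$ follows by applying $|H_{xv}|w_x\le(H_{vv}+\eta)w_v$ along paths.

Consequently $\Pi(\alpha)\ge\alpha(V)/2-\mathrm{poly}$. The descent therefore has polynomially many steps. Throughout it, $\alpha(V)\le\mathrm{poly}$ and $\Gamma_{vv}\le2^{\mathrm{poly}}$.

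The caps thus have a uniformly polynomial encoding length. Each new antidote is computed from $H$ and the caps by one linear program, so encoding lengths do not accumulate during the descent. Each update of $y$ adds polynomially many bits to a common denominator. □

## 5. Consequences

### 5.1. One ranking for all budgets

Let $\rho_0$ be the spectral radius of the unweighted non-backtracking matrix. Let $\rho_k^*$ be the minimum of $\rho_0(G-S)$ over $|S|\le k$.

**Corollary 1.** *For each $k\ge1$, one can find in polynomial time a set $S$ with $|S|\le535k$ and $\rho_0(G-S)\le\rho_k^*$. One can also find a single ordering of $V$ whose first $\min(N,2140k)$ nodes have this property for every $k$.*

**Proof.** Run a 2-approximation for feedback vertex set [7], and return its output if it has at most $2k$ nodes. Otherwise $\rho_k^*\ge1$.

For rational $T>1$, apply Theorem 2 with all probabilities equal to $1/T$. Call $T$ successful if the output has at most $535k$ nodes. Every $T>1$ with $T\ge\rho_k^*$ is successful.

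Bisect the interval $[1,2|E|+1]$, keeping a successful upper end. The lower end never exceeds $\rho_k^*$. The radii of induced subnetworks are roots of integer polynomials of polynomial degree and encoding length, so distinct radii differ by at least $2^{-\mathrm{poly}}$. Once the interval is shorter than this, the output at its upper end has radius at most $\rho_k^*$.

For the ordering, concatenate the solutions for budgets $1,2,4,\dots$ and skip repeated nodes. The solutions up to the first budget that is at least $k$ contain fewer than $4\cdot535k$ nodes. □

### 5.2. The number of victims

Give a walk the product of its probabilities as its weight. Let $\Omega(G)$ be the total weight of all non-backtracking walks, including those of length zero. It is finite exactly when $\rho<1$. In that case, iterating (3) for $f=H^{-1}\mathbf 1$ gives $\Omega(G)=\mathbf 1^TH^{-1}\mathbf 1$.

In the IC model, every victim is reached along a self-avoiding path of successful transmissions. So if $S$ is immunized, a uniformly random source causes at most $\Omega(G-S)/N$ victims in expectation. This bound is a version of the walk objective of [1] that covers all lengths at once and counts the walks that survive.

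**Corollary 2.** *Given $1\le k<N$ and $0<\varepsilon\le1$, one can find, in time polynomial in the input length and $1/\varepsilon$, a set $S$ with $|S|\le535k$ and*

$$\Omega(G-S)\le(1+\varepsilon)\min_{|S^*|\le k}\Omega(G-S^*).$$

**Proof.** We may assume that the minimum is finite. It then lies in $[1,2^{\mathrm{poly}}]$. Put $\eta=\varepsilon/10$. By trying all powers of $1+\eta$ in this range, we may assume that we have an upper bound $w$ on the minimum that is tight within a factor $1+\eta$.

Let $q=\lceil535N/\eta\rceil$. Add $q$ new nodes, and join each of them to every old node by $q$ parallel edges of probability $\pi$. Choose the rational $\pi$ so that $c=q\pi/(1-\pi^2)$ satisfies

$$(1-\eta)/w\le qc^2\le1/w.$$

Suppose the old nodes in $U$ and $\ell$ new nodes survive. By Lemma 1(b) and a Schur complement, the surviving network has $\rho\le1$ exactly when

$$H_U+\ell c\pi I\ \succeq\ \frac{\ell c^2}{1+|U|c\pi}\,\mathbf 1\mathbf 1^T. \tag{12}$$

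For an optimal $S^*$ and $U=V\setminus S^*$, Cauchy–Schwarz gives $H_U\succeq\mathbf 1\mathbf 1^T/w$. So $S^*$ is safe in the enlarged network. Theorem 2 returns a safe set of at most $535k$ nodes. Let $S$ be its old nodes.

For this output, $\ell\ge(1-\eta)q$. Since $c\pi\le c^2/q$, we also have $\ell c\pi\le\eta/w$ and $|U|c\pi\le\eta$. For $x\ge0$ we have $x^Tx\le(\mathbf 1^Tx)^2$, so (12) gives

$$x^TH_Ux\ge\frac{1-4\eta}{w}\,(\mathbf 1^Tx)^2 .$$

Applying this to the Perron vectors shows that $H_U\succ0$. Applying it to $x=H_U^{-1}\mathbf 1$ gives $\Omega(G-S)\le w/(1-4\eta)$. Finally, $(1+\eta)/(1-4\eta)\le1+\varepsilon$. □

## 6. Conclusion

On undirected networks with unit node costs, optimal percolation can be approximated within an absolute constant without relaxing the threshold. The constant does not depend on the size of the network, its degrees or its transmission probabilities.

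The result is theoretical, and we report no experiments. The constant 535 has not been optimized, and the running time is polynomial but not nearly linear. Corollary 2 concerns an upper bound on the expected number of victims, not the expectation itself. It remains open whether the ratio 2 can be reached, and whether a constant ratio is possible with arbitrary node costs.

## Appendix A. Proof of Theorem 1

Take an instance of vertex cover and fix an integer $q>1+p^{-2}$. Replace each edge $uv$ by $q$ new nodes, each adjacent to $u$ and $v$ only. This gadget is $K_{2,q}$, whose weighted non-backtracking radius is $p\sqrt{q-1}>1$.

Removing a vertex cover leaves a forest, so every vertex cover is safe. Conversely, a safe set meets every gadget. Replacing each of its new nodes by an endpoint of the corresponding edge gives a vertex cover that is no larger. The reduction therefore preserves approximation ratios. □
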